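# The Multipliers of a Distributed Primal-Dual Method Can Trace Every Curve in Constrained Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Lagrange multipliers of a distributed primal-dual actor-critic method for cooperative Constrained Multi-agent Reinforcement Learning (CMARL) when the actors' equilibrium is not assumed unique. With one state and one agent, the multipliers converge to the dual optimal set. With two agents, they are universal. We construct a one-parameter family of finite games in which, for any continuous curve in a $d$-dimensional cube, some member makes $d$ of the multipliers trace that curve, up to a time change and with vanishing error. The limit sets of these multipliers are therefore exactly the nonempty compact connected sets. The number of auxiliary constraints depends only on the learning rates, and six suffice for the dual rate $1/t$. Without auxiliary constraints, every smooth closed curve is approximated by a limit cycle on an open set of symmetric games. The results concern the sampled algorithm, started from uniform policies, and hold with probability arbitrarily close to one.

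## I. Introduction

CMARL models teams that minimize a common cost under shared budgets. A standard approach attaches a Lagrange multiplier to each budget and updates critics, actors and multipliers on three successively slower timescales. Kahe and Kebriaei [1] gave a distributed method of this kind for product policies and proved that the agents' multipliers reach consensus. Their convergence theorem [1, Theorem 2] also requires the equilibrium of the actors to be a unique, continuous function of the multipliers [1, Assumption 8].

This requirement fails in ordinary coordination problems, where the Lagrangian has several local minima. We ask what the multipliers can do without it. One might expect strong restrictions to survive: all agents descend the same function, and along a smooth branch of local minima the multipliers perform gradient ascent.

We show that a group of multipliers can nevertheless follow any curve. The mechanism is hysteresis. The agents hold a joint action until the moving multipliers destabilize it, and then fall to another one that the designer of the costs can select.

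**Related Works:** Three-timescale constrained actor-critic methods go back to [2], [3], and the networked critic of [1] comes from [4]. Product policies can have a positive duality gap [5]. The recent work [6] bounds averaged stationarity and the constraint violation of a policy mixture for a distributed method, without describing the limit set of the multiplier. Gradient methods are known to fail in some team zero-sum games [7] and to have spurious limit cycles in min-max problems [8].

The closest universality results concern general-sum games with exact payoff feedback. In [9], replicator dynamics approximate any smooth flow over a finite horizon, in a game that depends on the flow, the accuracy and the horizon. These dynamics also simulate Turing machines [10], and both they and multiplicative weights have noncomputable basin probabilities [11]. Here the agents have identical costs and learn from samples, the size of the game does not depend on the target, and the error vanishes over an infinite horizon.

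Our main statement is modeled on the universal differential equations of Rubel [12] and of Bournez and Pouly [13]. In [13] the target is stored in the initial condition, which sampling noise would erase. We instead store it in the costs and read it repeatedly. We borrow computation by piecewise-constant velocities from [14], and the coding of stacks and of an infinite advice string by real numbers from [15].

**Contributions:**

1. We reduce the stochastic algorithm to deterministic differential inequalities, and deduce convergence of the multipliers for a single agent (Proposition 1).
2. We prove a quantitative switching lemma for two agents, and obtain limit cycles of arbitrary shape on open sets of symmetric games (Theorem 1).
3. We construct a one-parameter family of games in which $d$ multipliers trace any continuous curve (Theorem 2).
4. We characterize the limit sets of these multipliers exactly (Corollary 1).

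**Notation:** Let $\Delta\subset\mathbb R^m$ be the probability simplex, with vertices $e_i$, and let $P_C$ be the Euclidean projection onto $C$. For an index set $S$, put $x(S)=\sum_{i\in S}x_i$, and let $d_S(x)$ be the distance from $x$ to the face of $\Delta$ spanned by $S$. Put $\rho_i=\|(x,y)-(e_i,e_i)\|$. The limit set of a sequence is the set of its subsequential limits.

## II. Problem Formulation of Distributed CMARL

We consider games with one state, two agents with $m$ actions each, and $K$ constraints. Under the joint action $a$, both agents incur the same deterministic objective cost $c(a)$ and constraint cost $g(a)\in\mathbb R^K$. The budget is $b\in\mathbb R^K$, the multipliers lie in $\Lambda=[0,R]^K$, and
$$l(a;\lambda)=c(a)+\lambda^\top(g(a)-b).$$
The single-agent case is obtained by giving the second agent only one action.

Policies are tabular with a fixed exploration rate $\eta\in(0,1)$. For $\theta=(x,y)\in\Delta\times\Delta$, the agents sample independently from $Ex$ and $Ey$, where $E=(1-\eta)\mathbf I+\frac\eta m\mathbf 1\mathbf 1^\top$. Viewing $l$ as a matrix, set $A(\lambda)=E\,l(\cdot\,;\lambda)E$. The Lagrangian and the expected constraint cost $G$ satisfy
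$$\mathcal L(\pi_\theta,\lambda)=x^\top A(\lambda)y,\qquad G(\pi_\theta)-b=v(x,y):=\nabla_\lambda\, x^\top A(\lambda)y. \tag{1}$$

**Remark 1.** Since $E$ is invertible, every affine matrix function $A$ arises from a game, which is symmetric if $A$ is. Adding a constant to $c$, $g$ and $b$ makes the costs positive. This shifts all entries of $A$ equally and affects none of the arguments below. The game *at scale $\sigma$* has data $\sigma(c,g,b)$, and its costs lie in $[0,1]$ for small $\sigma$. We therefore specify games through $A$.

## III. Algorithm

We analyze Algorithm 1 of [1] with a tabular critic and learning rates
$$\alpha^t=t^{-\nu_\alpha},\quad \beta^t=t^{-\nu_\beta},\quad \gamma^t=t^{-\nu_\gamma},\qquad \tfrac12<\nu_\alpha<\nu_\beta<\nu_\gamma\le1 .$$
The exponents are arbitrary but fixed. Policies start uniform, and all other variables start at zero.

The agents observe the same costs, so their local critics and multipliers coincide at all times, whatever the mixing matrices. At iteration $t\ge1$ they sample $a^{t+1}\sim\pi_{\theta^t}$, put $l^t=l(a^t;\lambda^t)$, and update
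$$\begin{aligned}
\hat{\mathcal L}^{t+1}&=\hat{\mathcal L}^t+\alpha^t(l^t-\hat{\mathcal L}^t),\qquad \hat G^{t+1}=\hat G^t+\alpha^t(g(a^t)-\hat G^t),\\
w^{t+1}&=w^t+\alpha^t\big(l^t-\hat{\mathcal L}^t+w^t(a^{t+1})-w^t(a^t)\big)e_{a^t},
\end{aligned}\tag{2}$$
$$\theta_n^{t+1}=P_\Delta\Big[\theta_n^t-\beta^t\Big(w^t(a^t)-\sum_{a_n}\pi_{\theta_n^t}(a_n)w^t(a_n,a_{-n}^t)\Big)\nabla\log\pi_{\theta_n^t}(a_n^t)\Big],\tag{3}$$
$$\lambda^{t+1}=P_\Lambda\big[\lambda^t+\gamma^t(\hat G^t-b)\big].\tag{4}$$

**Remark 2.** The games constructed below are strictly feasible and meet Assumptions 1–6 of [1]. Assumption 7, the existence of a local minimum in the (relative) interior, can also be arranged. Give each agent an extra parameter in $[-1,2]$ that has no effect on $[-1,0]$ and smoothly makes its policy uniform on $[1,2]$. Started at $-1/2$, this parameter never moves. Thus Assumption 8 is the only one that we need to drop.

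## IV. Theoretical Results

We first remove the randomness and then analyze a single switch between joint actions. The last two parts assemble switches into limit cycles and into a universal game.

### A. Deterministic Description of the Algorithm

**Definition 1.** Let $\delta(\tau)>0$. A *$\delta$-path* is a locally Lipschitz curve $(x,y,\lambda)(\tau)$ in $\Delta\times\Delta\times\Lambda$, together with a piecewise constant $\omega(\tau)\in(0,\delta^2]$, such that almost everywhere $\|\dot\lambda\|\le1+\max\|v\|$ and
$$\begin{aligned}
\langle\omega\dot x+A(\lambda)y,\;x-u\rangle&\le\delta^2 &&\forall u\in\Delta,\\
\langle\omega\dot y+A(\lambda)^\top x,\;y-u\rangle&\le\delta^2&&\forall u\in\Delta,\\
\langle\dot\lambda-v(x,y),\;\lambda-u\rangle&\le\delta^2&&\forall u\in\Lambda .
\end{aligned}\tag{5}$$
A run at scale $\sigma$ *follows* the path from iteration $t_0$ if each $(\theta^t,\lambda^t)$ with $t\ge t_0$ is within $\delta(\tau)$ of the path at time $\tau=\sigma\sum_{t_0\le t'<t}\gamma^{t'}$.

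**Lemma 1.** Fix $m,K,R,\eta$ and a bounded family of games.

(i) Almost surely, a run eventually follows a $\delta$-path with $\delta(\tau)\to0$.

(ii) There is $\kappa>0$, depending only on the exponents, with the following property. Let $\varepsilon,\delta_0>0$, and let $\sigma$ be small enough, uniformly over the family. With probability at least $1-\varepsilon$, the run at scale $\sigma$ follows a $\delta$-path on $\tau\ge0$ that starts within $\delta_0$ of the initial values and has $\delta(\tau)=\delta_0(1+\tau)^{-\kappa}$. If $\nu_\gamma=1$, any $\kappa>0$ is allowed.

*Proof:* Dividing $w,\hat{\mathcal L},\hat G$ by $\sigma$ gives the algorithm for the unscaled game with rates $\alpha^t,\sigma\beta^t,\sigma\gamma^t$. All constants below are uniform in $\sigma\le1$. By (2), $\hat{\mathcal L}$ and $\hat G$ are bounded and $\|w^t\|=O(t)$. Put $\nu=\min\{1/7,\nu_\beta-\nu_\alpha,\nu_\gamma-\nu_\beta\}$.

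*Sampling.* Divide time into blocks, the block starting at $t$ having length $n=\lceil t^{1/3}\rceil$. Let $N$ be the empirical distribution of the pairs $(a^{t'},a^{t'+1})$ in a block. Given $a^1,\dots,a^{t'-1}$, such a pair has law $\pi_{\theta^{t'-1}}\otimes\pi_{\theta^{t'}}$.

Apply Azuma's inequality separately to even and odd $t'$. It shows that $N$ is within $t^{-1/7}$ of the block average of these laws, except with probability $O(\exp(-t^{1/21}/C))$. These probabilities are summable. Assume from now on that the estimate holds in every block after a large time $t_1$. By exploration, all entries of $N$ are then bounded below.

*Critics.* Let $\bar w$ be $w$ minus the mean of its entries, let $\bar\alpha=n\alpha^t=O(t^{-1/6})$, and mark end-of-block values by $+$. Then
$$w^+(a)-w(a)=\bar\alpha\sum_{a'}N(a,a')\big[l(a;\lambda)-\hat{\mathcal L}+w(a')-w(a)\big]+O\big(\bar\alpha t^{-1/6}(1+\|\bar w\|)\big).\tag{6}$$
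The two marginals of $N$ differ by $O(1/n)$, so
$$\sum_{a,a'} N(a,a')\bar w(a)\big(\bar w(a')-\bar w(a)\big)=-\tfrac12\sum_{a,a'} N(a,a')\big(\bar w(a')-\bar w(a)\big)^2+O(\|\bar w\|^2/n).$$
Hence $\|\bar w^+\|^2\le(1-\bar\alpha/C)\|\bar w\|^2+C\bar\alpha$. The sum of the critic rates over $[t,2t]$ grows as a power of $t$, so $\bar w=O(1)$ after time $2t_1$.

From then on, $\theta$ and $\lambda$ move by $O(\bar\alpha t^{-\nu})$ per block, and $N=\pi\otimes\pi+O(t^{-\nu})$ with $\pi=\pi_\theta$. The errors $\xi=|\hat{\mathcal L}-\mathcal L|$ and $\xi=\|\hat G-G\|$ therefore obey
$$\xi^+\le(1-\bar\alpha/C)\xi+C\bar\alpha t^{-\nu}.$$
Both are $O(t^{-\nu})$ after time $4t_1$. Now (6) becomes
$$w^+-w=-\bar\alpha(\operatorname{diag}\pi-\pi\pi^\top)(w-l)+O(\bar\alpha t^{-\nu}).$$
This matrix is symmetric, annihilates $\mathbf 1$, and has eigenvalues in $[\min\pi,1]$ on $\mathbf 1^\perp$. The same recursion gives $w-l=O(t^{-\nu})$ modulo constant vectors after time $8t_1$.

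*Actors and multipliers.* It follows that the block average of the first agent's gradient estimate $\hat F^{t'}$ in (3) is $A(\lambda)y+O(t^{-\nu})$, plus a multiple of $\mathbf 1$. The projection gives
$$\langle x^{t'+1}-x^{t'}+\sigma\beta^{t'}\hat F^{t'},\,x^{t'+1}-u\rangle\le0 .$$
Let $\bar\beta$ and $\bar\gamma$ be the block sums of $\sigma\beta^{t'}$ and $\sigma\gamma^{t'}$. Interpolate the block endpoints linearly in $\tau$, and put $\omega=\bar\gamma/\bar\beta=O(t^{-\nu})$. Sum the last inequality over the block, replace $x^{t'+1}-u$ by $x(\tau)-u$ at a cost $O(\bar\beta^2)$, and divide by $\bar\beta$. This gives the first line of (5) with right-hand side $O(t^{-\nu})$. The other lines follow in the same way, and the speed bound follows from (4).

Thus $\delta=t^{-\nu/4}$ is admissible for large $t$, and the Borel–Cantelli lemma proves (i). For (ii), note that $1+\tau\le t$ for large $t$, so $\kappa=\nu/8$ works once $t_0$ is large. If $\nu_\gamma=1$, then $\tau=O(\log t)$ and any $\kappa$ works. Choose $t_1$ according to $\varepsilon$, and then $t_0$. Finally, take $\sigma$ so small that $\theta$ and $\lambda$ move by less than $\delta_0$ before $t_0$. ∎

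We call $\int d\tau/\omega$ the *actor time* and denote derivatives with respect to it by a prime. One unit of actor time lasts at most $\delta^2$ in $\tau$. Let $F=A(\lambda)y$, and let $\bar F_S$ be the mean of $F$ over $S$. We use three consequences of (5):
$$\tfrac12\big(d_S(x)^2\big)'\le\delta^2-\sum_{k\notin S}x_k(F_k-\bar F_S),\qquad\text{where } d_S(x)\le\sqrt2\,x(S^c);\tag{7}$$
$$x_i\ge\delta\ \Longrightarrow\ (x_j-x_i)'\ge F_i-F_j-\delta;\tag{8}$$
$$\lambda_k\ge\delta\ \Longrightarrow\ \dot\lambda_k\le v(x,y)_k+\delta,\qquad \lambda_k\le R-\delta\ \Longrightarrow\ \dot\lambda_k\ge v(x,y)_k-\delta.\tag{9}$$
For (7), take $u$ to be the nearest point of the face, which spreads the mass $x(S^c)$ evenly over $S$. For (8), take $u=x-\delta e_i+\delta e_j$. For (9), take $u=\lambda\mp\delta e_k$. The analogues of (7) and (8) hold for $y$.

For comparison we first treat one agent, in the spirit of [2].

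**Proposition 1.** For a single agent, $\lambda^t$ converges almost surely to the set of maximizers over $\Lambda$ of the dual function $D(\lambda)=\min_iA_i(\lambda)$.

*Proof:* Use Lemma 1(i). Fix $\zeta>0$ and a large $\tau$, and let $S=\{i:A_i\le D+\zeta\}$, evaluated at $\lambda(\tau)$. During the preceding $6m/\zeta$ units of actor time, $\lambda$ moves by $o(1)$. Since $S$ contains a minimizer, $F_k-\bar F_S\ge\zeta/(2m)$ for $k\notin S$ throughout that period.

By (7), $d_S'\le-\zeta/(4m)$ unless $d_S=o(1)$. Hence $d_S(x(\tau))=o(1)$. As $\zeta$ is arbitrary, $x^\top A(\lambda)-D(\lambda)\to0$. For every maximizer $\lambda^*$, (5) now gives
$$\tfrac12\tfrac{d}{d\tau}\|\lambda-\lambda^*\|^2\le\delta^2+x^\top A(\lambda)-x^\top A(\lambda^*)\le D(\lambda)-D(\lambda^*)+o(1).$$
Outside any neighborhood of the maximizers, the right-hand side is eventually below a negative constant. ∎

### B. Switching Between Joint Actions

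From now on $A$ is symmetric. Call $L_i=A_{ii}$ the *level* of action $i$, and put $v_i=\nabla L_i$. While both agents hold $i$, the multipliers move with velocity $v_i$.

**Definition 2.** Let $i\ne j$. A *$\mu$-leg from $i$ to $j$* is a segment $\ell(\tau)=\ell(0)+\tau v_i$, $0\le\tau\le T$, in $\Lambda$, with $\mu\le T\le1/\mu$ and $\operatorname{dist}(\ell(T),\partial\Lambda)\ge\mu$, such that:

- (a) $h:=A_{ij}-L_i$ vanishes at $\ell(T)$, and $\nabla h^\top v_i\le-\mu$;
- (b) $A_{ik}\ge L_i+\mu$ on the segment for all $k\ne i,j$;
- (c) at $\ell(T)$, we have $L_j\le L_i-\mu$, and $A_{jk}\ge\frac12(L_i+L_j)+\mu$ for all $k\ne i,j$.

Theorem 2 uses legs whose lengths tend to zero, so we need polynomial dependence on $\mu$ in the next lemma.

**Lemma 2 (Switching).** There is an absolute constant $Q$ with the following property. Let $1/\mu\ge2$ bound $m,K,R$ and the absolute values of the coefficients of $A$. Consider a $\delta$-path with constant $\delta\le\mu^Q$. Suppose that $\rho_i(0)\le\delta$ and that $\lambda(0)$ is within $\mu^Q$ of the start of a $\mu$-leg from $i$ to $j$.

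Let $\ell(\tau)=\lambda(0)+\tau v_i$, and let $T$ solve $h(\ell(T))=0$. Then there is $\tau_1$ such that
$$|\tau_1-T|\le\mu^{-Q}\delta,\qquad \sup_{[0,\tau_1]}\|\lambda-\ell\|\le\mu^{-Q}\delta,\qquad \rho_j(\tau_1)\le\delta^{3/2}.$$
Moreover, $\rho_i\le2\delta$ until time $T-\mu^{-Q}\delta$.

*Proof:* All constants in this proof, including those in $O(\cdot)$, are bounded by fixed powers of $1/\mu$, and $Q$ is chosen last. The segment $\ell$ is a $(\mu/2)$-leg. After halving $\mu$, we may assume it is a $\mu$-leg.

*Step 1: Waiting.* While $\rho_i\le2\delta$ and $\tau\le T$, we have $v(x,y)=v_i+O(\delta)$. Since $\ell\subset\Lambda$, (9) gives $\lambda-\ell=O(\delta)$. If also $\tau\le T-C_1\delta$ with $C_1$ large, then (a) and (b) give, for both agents,
$$F_k-F_i\ge\mu C_1\delta-O(\delta)\ge2\delta\qquad(k\ne i).$$
By (7), $\frac12(\rho_i^2)'\le2\delta^2-\sqrt2\,\delta\rho_i$. Hence $\rho_i\le\sqrt2\,\delta$ until time $T-C_1\delta$.

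*Step 2: Confinement.* Consider the window $[T-C_1\delta,\,T+C_2\delta]$, where $C_2$ will be fixed in Step 3. In this window $\lambda=\ell(T)+O(\delta)$.

Let $S=\{i,j\}$ and $k\notin S$. At $\lambda=\ell(T)$, we have $F_k-\bar F_S\ge\mu$ for $y=e_i$ by (b), and for $y=e_j$ by (c). So $F_k-\bar F_S\ge\mu/2$ in the window whenever $d_S(y)\le3\delta$. By (7), both $d_S(x)$ and $d_S(y)$ stay at most $2\delta$ throughout the window.

Put $p=(1+x_j-x_i)/2$ and $q=(1+y_j-y_i)/2$. We have
$$F_i-F_j=-(1-q)h(\lambda)+q(A_{ij}-L_j)+O(\delta),\qquad A_{ij}-L_j\ge\mu/2 .$$
By (8), there is $C_3$, independent of $C_2$, such that
$$p\le1-C_3\delta\ \Longrightarrow\ 2p'\ge-(1-q)h(\lambda)+\mu q/2-C_3\delta.\tag{10}$$
The same holds with $p$ and $q$ exchanged.

*Step 3: Departure.* By (a) and (9), there is $\zeta\le1/2$, a fixed power of $\mu$, such that $\dot h\le-\mu/2$ whenever $\max(p,q)\le\zeta$. At the start of the window, $h=O(\delta)$.

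If $\max(p,q)$ stays below $\zeta$, then $h\le-2(C_3+2)\delta$ after time $O(\delta)$. From then on (10) gives $p'\ge\delta$. This can last for at most $1/\delta$ units of actor time, which is at most $\delta$ in $\tau$.

Hence $\max(p,q)$ reaches $\zeta$ by a time $T+C_4\delta$, with $C_4$ independent of $C_2$. Set $C_2=C_4+1$. At least $1/\delta$ units of actor time then remain in the window.

*Step 4: Arrival.* Say $p=\zeta$. In the window $h=O(\delta)$, so (10) gives $p'\ge\mu q/4-O(\delta)$ whenever $p\le1-C_3\delta$, and symmetrically for $q$. Over the next $20/(\mu\zeta)$ units of actor time, $p$ therefore stays above $\zeta/2$.

Consequently $q$ rises at rate at least $\mu\zeta/10$ to $1-C_3\delta$ and does not fall below that value. Then $p$ rises at rate at least $\mu/5$ to the same value.

Now $\rho_j=O(\delta)$, and (c) gives $F_k-F_j\ge\mu/2$ for all $k\ne j$. By (7), $\rho_j'\le-\mu/4$ until $\rho_j\le\delta^{3/2}$. This happens inside the window and defines $\tau_1$. ∎

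On the path of Lemma 1(ii), we apply Lemma 2 with $\delta$ frozen at the start of each leg. If the legs have bounded duration and $\delta_0$ is small, then $\delta^{3/2}$ is below the next frozen value. Successive legs can therefore be chained. The following lemma starts the chain.

**Lemma 3.** Suppose an action $0$ satisfies $(A(0)y)_k\ge(A(0)y)_0+1$ for all $k\ne0$ whenever $y_0\ge1/(2m)$. For small $\delta_0$, the path of Lemma 1(ii) reaches $\rho_0\le\delta_0^{3/2}$ at a time $O(\delta_0^2)$, with $\lambda=O(\delta_0)$.

*Proof:* In the first eight units of actor time, $\lambda=O(\delta_0)$. While $x_0,y_0\ge1/(2m)$, both agents have $F_k-F_0\ge1/2$. By (8), the initial inequalities $x_k-x_0\le2\delta_0$ persist. Thus $x_0\ge1/m-2\delta_0$, and likewise for $y_0$, so the condition on $x_0,y_0$ persists too. By (7), $\rho_0'\le-1/4$ until $\rho_0\le\delta_0^{3/2}$. Since $\rho_0\le2$, eight units suffice. ∎

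In both constructions below, unspecified off-diagonal entries equal a constant, called the *wall*. We also include an unused action with level $-\mathbf 1^\top\lambda$, which makes the game strictly feasible.

### C. Limit Cycles of Arbitrary Shape

**Theorem 1.** Let $K\ge2$ and $\varepsilon>0$. Let $\Gamma$ be a closed $C^1$ curve with nonvanishing derivative in the interior of $\Lambda$. For some $m$, there is a nonempty open set of symmetric two-agent games with $K$ constraints on each of which the following holds. With probability at least $1-\varepsilon$, the limit set of $(\lambda^t)$ is a closed polygon within Hausdorff distance $\varepsilon$ of $\Gamma$.

*Proof:* Sample $\Gamma$ at $n>K$ points $P_1,\dots,P_n$ with a small parameter step $T$. Read indices cyclically, and put $v_i=(P_{i+1}-P_i)/T$. After a small perturbation of the points, we may assume that the polygon is within $\varepsilon/2$ of $\Gamma$, that $\|v_{i-1}-v_i\|\le\|v_i\|/10$, and that any $K$ consecutive velocities are linearly independent.

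Define $f_i$ by $f_i^\top v_i=1$ and $f_i^\top v_{i+1}=\dots=f_i^\top v_{i+K-1}=0$. Put $H_i=T\|v_i\|^2$, so that $H_{i-1}/H_i\in[0.81,1.21]$. Take the wall $H=2\max_iH_i$, and set
$$L_i=v_i^\top(\lambda-P_i),\qquad A_{i,i+1}=L_i+\tfrac HT f_i^\top(P_{i+1}-\lambda).$$
Add a separate starting action $0$ with
$$L_0=\tfrac32H_1+WP_1^\top(\lambda-P_1),\qquad A_{01}=\tfrac32H_1 .$$
For large $W$, Lemma 3 applies.

We check that side $i$ is a leg from $i$ to $i+1$. Condition (a) holds by construction. Along the side, $L_i$ rises from $0$ to $H_i$, and $A_{i-1,i}-L_i\ge H_{i-1}-H_i/10>0$. Also $A_{01}>H_1$. This gives (b).

At $P_{i+1}$, the level drops from $H_i$ to $0$. The entries in (c) equal $H$, or $\frac32H_1$ when $i=n$, so they exceed $H_i/2$.

The segment from $0$ to $P_1$ is a leg from $0$ to $1$. Indeed, $L_0\le\frac32H_1<H$ on it, and the entries in (c) equal $H$ or $H_n$, both of which exceed $\frac34H_1$.

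The map from the start of side $i$ to its end is affine, with linear part $\mathbf I-v_if_i^\top$. Expand a vector in the basis $v_i,\dots,v_{i+K-1}$. Then $K$ consecutive maps delete its coordinates one at a time. Hence the return map of a full circuit is constant.

For every nearby symmetric game, the return map is therefore an affine contraction. Its fixed point generates a nearby closed polygon of $\mu$-legs, with a uniform $\mu>0$. Apply Lemma 1(ii) with small $\delta_0$, and then Lemmas 3 and 2. Successive circuits follow this contraction with errors $O(\delta(\tau))\to0$, so they converge to its polygon. The required open set is this neighborhood at scale $\sigma$. ∎

### D. A Universal Game

We first show that the multipliers can execute programs. Let $R\ge10$ and write $\lambda=\mathbf 1+(u,z)$. The coordinates of $u\in\mathbb R^{K-1}$ are *registers*, and $z$ is a clock.

A *program* is a finite list of lines. Each line performs one operation and then jumps to one of two successors according to the sign of an affine function $\psi(u)$. Unconditional jumps use $\psi\equiv1$. An operation has a declared direction $\pm$ and is one of the following:

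- a *move* $u_k\leftarrow f(u)$, where $f$ is affine and does not involve $u_k$;
- a *swap* of $u_k$ and $u_{k'}$, in which case we write $f(u)=u_{k'}$.

Its *gap* is $\varrho=\pm(f(u)-u_k)$. An execution of a line is *regular* if the registers stay in $[0,5]$, the test has $0.1\le|\psi|\le1$, and $\varrho\ge1$ for a move or $0<\varrho\le4$ for a swap. Programs start at $u=0$ with a regular move.

Give each line four actions $\mathsf B,\mathsf U,\mathsf D^+,\mathsf D^-$, with the following levels and arcs.

| Action $i$ | Level $L_i$ | Arc to $j$ | Guard $h_{ij}$ |
|---|---|---|---|
| $\mathsf B$ (move) | $\pm u_k-6$ | $\mathsf U$ | $\pm(f(u)-u_k)+z$ |
| $\mathsf B$ (swap) | $\pm(u_k-u_{k'})+z$ | $\mathsf U$ | $\pm(u_{k'}-u_k)+z$ |
| $\mathsf U$ | $z-12$ | $\mathsf D^+$, $\mathsf D^-$ | $8-z-\psi$, $\;8-z+\psi$ |
| $\mathsf D^+$, $\mathsf D^-$ | $-z$ | $\mathsf B$ of that successor | $z$ |

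For each arc, set $A_{ij}=A_{ji}=L_i+12h_{ij}$. The wall is $10$. Add a starting action with $L_0=W\mathbf 1^\top(\lambda-\mathbf 1)$, and put $A_{0\mathsf B}=0$ for the first line. Take $W$ large enough for Lemma 3.

**Lemma 4.** There is $\mu_1>0$ such that the segment from $0$ to $\mathbf 1$ is a $\mu_1$-leg into the first line. Every regular execution of a line is carried out by three consecutive $\mu_1\min(1,\varrho)$-legs, which begin and end at $z=0$.

*Proof:* Each guard $h_{ij}$ decreases at unit rate along $v_i$, which gives (a). Starting from $z=0$, action $\mathsf B$ runs for time $\varrho$ and performs the operation. Action $\mathsf U$ raises $z$ to $8-|\psi|$ and selects the correct branch. Action $\mathsf D^\pm$ returns $z$ to $0$. All these segments lie in $[1,9]^K$, and direct computation gives the following values.

| Action | Duration | Range of level | Drop in level on entry |
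|---|---|---|---|
| $\mathsf B$ (move) | $[1,5]$ | $[-11,-1]$ | $[1,11]$ |
| $\mathsf B$ (swap) | $\varrho$ | $[-\varrho,2\varrho]$ | $\varrho$ |
| $\mathsf U$ | $[3,8]$ | $[-12,-4]$ | $[1,16]$ |
| $\mathsf D^\pm$ | $[7,8]$ | $[-8,0]$ | $[2,4]$ |

For (b), the wall exceeds every level by at least $2$. The entry of the unused arc out of $\mathsf U$ exceeds its level by at least $24|\psi|$. The entry of each incoming arc starts above the level by the drop. During a move this entry stays at $0$, while the level is at most $-1$. In the other cases it rises at rate at least $11$, while the level rises at rate at most $3$.

For (c), we show that $A_{jk}\ge L_i$ at a switch from $i$ to $j$, which leaves a margin of half the drop. This is clear for walls. The entry of an arc out of $j$ exceeds $L_j$ by at least twelve times the next duration, which is at least the drop. Other arcs into $j$ exist only if $j$ is of type $\mathsf B$, and their entries equal $0=L_i$.

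The same checks apply to the starting segment, on which $L_0$ rises to $0$. ∎

Write $\lambda_{[d]}$ for the first $d$ multipliers.

**Theorem 2 (Universality).** There is an integer $k_0$, depending only on the learning-rate exponents and equal to $6$ if $\nu_\gamma=1$, with the following property. Let $d\ge1$, $R\ge10$ and $\varepsilon>0$. There is a family of finite symmetric two-agent games with $K=d+k_0$ constraints, fixed $g$ and $b$, and objective costs
$$c=(1-\xi)c_0+\xi c_1,\qquad \xi\in[0,1],$$
that is universal in the following sense.

For every continuous $\Gamma:[0,\infty)\to[1,2]^d$ and every continuous $\varphi:[0,\infty)\to(0,\infty)$, there is $\xi$ such that, with probability at least $1-\varepsilon$, some increasing homeomorphism $s:[1,\infty)\to[0,\infty)$ satisfies
$$\big\|\lambda_{[d]}^{\lfloor t\rfloor}-\Gamma(s(t))\big\|\le\varphi(s(t))\qquad\text{for all large }t .$$

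*Proof:* The digits of $\xi$ will list points of the curve. Only finitely many digits can be read reliably at any given time, so the program counts while it waits for the noise to decay. During the wait it keeps rewriting every register, which prevents errors from accumulating.

Choose an integer $r$ with $2^{r\kappa}>5$, where $\kappa$ is from Lemma 1. If $\nu_\gamma=1$, take $\kappa=3$ and $r=1$. The registers are the outputs $u_1,\dots,u_d$, a reader $\mathtt X$, a target $\mathtt Y$, a temporary $\mathtt T$, a spare stack $\mathtt S$, and counters $\mathtt C_1,\dots,\mathtt C_r$. With the clock, this gives $k_0=r+5$.

*Step 1: Stacks.* Any affine assignment with values in $[0,4]$ can be performed by four regular moves. Raise $\mathtt T$ to $5$, lower it to the required value, raise the destination to $5$, and lower it to $\mathtt T$.

Code finite or infinite binary words by
$$[\emptyset]=0,\qquad[0w]=(1+[w])/5,\qquad[1w]=(3+[w])/5 .$$
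The three cases lie in $\{0\}$, $[0.2,0.35]$ and $[0.6,0.75]$. They are distinguished by regular tests with thresholds $0.1$ and $0.5$, attached to dummy assignments. Pushing a bit, and popping a bit that has been read, are affine assignments with slopes $1/5$ and $5$. Whenever a stack is found empty, we assign it the constant $0$.

*Step 2: Encoding the curve.* Choose a piecewise linear $\tilde\Gamma$ in $[1,2]^d$ that starts at $\mathbf 1$ and is within $\varphi/2$ of $\Gamma$ on $[1,\infty)$. Choose $0=s_0<s_1<\cdots\to\infty$ so slowly that $\tilde\Gamma$ has length at most $1/j$ on $[s_{j-1},s_j]$ and
$$j\min_{[0,s_j]}\varphi\to\infty .$$
This is possible because the harmonic series diverges.

Let $\underline u_{j,k}$ and $\overline u_{j,k}$ be the numbers $\tilde\Gamma_k(s_j)-1$ and $\tilde\Gamma_k(s_j)-1+2/j$, rounded down to multiples of $2^{-j}$. Put $\underline u_{0,k}=0$. These numbers lie in $[0,3]$, and
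$$\overline u_{j,k}-\max(\underline u_{j-1,k},\underline u_{j,k})\ge\frac1j-2^{-j}\ge\frac1{2j}.\tag{11}$$

We use the following commands, coded by binary blocks of equal length: $\mathtt Y\leftarrow0$; $\mathtt Y\leftarrow\mathtt Y/2$; $\mathtt Y\leftarrow\mathtt Y/2+2$; swap $u_k$ with $\mathtt Y$ in either direction; and *end*. A reset followed by $j+2$ halving commands produces any multiple of $2^{-j}$ in $[0,4)$.

*Record $j$* is the following command string. For each $k$, it builds $\overline u_{j,k}$ in $\mathtt Y$ and swaps $u_k$ upward, then builds $\underline u_{j,k}$ and swaps $u_k$ downward. It finishes with *end*.

Let $\xi$ be the code of the concatenation of all records. Let $n_j$ be the total length in bits of the records before record $j$, with $n_0=n_1=0$. These lengths do not depend on $\Gamma$ or $\varphi$. They satisfy $n_j=\Theta(j^2)$ and $n_{j+1}-n_{j-1}=O(j)$.

*Step 3: The program.* The program repeats the following *round*. In *stage $j$*, each counter holds $n_j$ bits.

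1. Transfer each counter to $\mathtt S$ and back, adding one to the $rn_j$-bit number that the counters jointly hold. Remember whether it overflows.
2. Assign $\mathtt X\leftarrow\xi$. Discard $n_j$ bits of $\mathtt X$, measuring them by one more transfer of $\mathtt C_1$ to $\mathtt S$ and back.
3. Pop and execute commands until *end*. If there was an overflow, push a zero onto every counter for each bit popped in this step.

This is a finite program that depends only on $d$, $r$ and the constant $\xi$. The constant enters only the constant terms of $A$, and it does so affinely. The games therefore have the stated form, and the constants of Lemmas 1–4 are uniform in $\xi$.

In an exact execution, stage $j$ has $2^{rn_j}$ rounds. Each round has $O(j^2)$ lines and executes record $j$. By (11), all lines are regular, and their legs are $\mu_j$-legs with $\mu_j=\mu_*/j$ for a constant $\mu_*>0$. We take $\mu_*$ small enough for the size condition of Lemma 2.

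*Step 4: Errors.* Work on the event of Lemma 1(ii). Lemmas 3, 4 and 2 bring the path to the first line with error $O(\delta_0)$. We show by induction over the lines that it keeps following the exact execution.

The end of a leg is an affine function of its start, and only finitely many such functions occur. Suppose that a line of stage $j$ starts within $\mu_j^Q/C$ of its exact position and that $\delta\le\mu_j^{2Q}/C$, for a large constant $C$. Then Lemma 2 applies to its three legs.

The line thus takes the correct branch and applies its operation to the actual register contents, with an additive error $O(\mu_j^{-Q}\delta)$ in each coordinate. Here $\delta$ is evaluated at the start of the preceding line, or at $\tau=0$ for the first line, to cover the inherited error in $z$. That error does not accumulate, because the last guard of every line is $z=0$.

In each round, $\mathtt X$, $\mathtt S$ and every counter are overwritten by constants. The register $\mathtt T$ is overwritten before each use, $\mathtt Y$ is reset before each target is built, and every output is replaced by a fresh target. Bits pass between stacks through the jumps, which carry no numerical error. Hence every error present in a register was created in the current round or in one of the two preceding rounds.

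An error is multiplied by $5$ in a pop and by $1/5$ in a push, and no other operation amplifies it. Its total amplification is therefore at most $5^{n_{j+1}}$.

Each round lasts at least one unit of $\tau$. Stage $j$ follows the $2^{rn_{j-1}}$ rounds of the previous stage, so all relevant errors were created when $1+\tau\ge\frac12 2^{rn_{j-1}}$. This inequality is trivial for $j\le2$. The total error during stage $j$ is thus at most
$$C\,\delta_0\,j^{Q+2}\,5^{n_{j+1}}\,2^{-r\kappa n_{j-1}}\le C'\delta_0\,e^{-j^2/C'},\tag{12}$$
where we used $2^{r\kappa}>5$. The same expression bounds $\delta$.

For small $\delta_0$, the right-hand side of (12) is below $\mu_j^{2Q}/C$ for every $j$. This closes the induction. The choice of $\delta_0$, and hence of the scale $\sigma$, is independent of $\Gamma$ and $\varphi$.

*Step 5: The time change.* Throughout stage $j$, including during the swaps, $\lambda_{[d]}$ is within $O(1/j)$ of every point of $\tilde\Gamma([s_{j-1},s_j])$. Let $s$ map the time interval of stage $j$ linearly onto $[s_{j-1},s_j]$, counting the initial iterations as part of stage 1. The distance to $\Gamma(s(t))$ is then at most $O(1/j)+\varphi(s(t))/2$ for large $t$. By the choice of the $s_j$, this is eventually at most $\varphi(s(t))$. ∎

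**Corollary 1.** For a set $\Omega\subseteq[1,2]^d$ and $\varepsilon\in(0,1)$, the following are equivalent.

1. $\Omega$ is nonempty, compact and connected.
2. $\Omega$ is the limit set of $(\lambda^t_{[d]})$ for some run on some game.
3. For some $\xi$ in the family of Theorem 2, $\Omega$ is the limit set of $(\lambda^t_{[d]})$ with probability at least $1-\varepsilon$.

*Proof:* Statement 3 implies statement 2. A bounded sequence whose increments tend to zero has a nonempty compact connected limit set, so statement 2 implies statement 1.

Assume statement 1 and fix a point of $\Omega$. For each $n$, compactness and connectedness give a finite closed chain in $\Omega$ through that point, with steps at most $1/n$, that passes within $1/n$ of every point of $\Omega$. Concatenating the corresponding polygons gives a curve in $[1,2]^d$ with limit set $\Omega$. Apply Theorem 2 with $\varphi(s)=e^{-s}$. ∎

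## V. An Example

The switching mechanism already appears with two actions, labeled $0$ and $1$, and one constraint. Let $R>3$ and
$$A(\lambda)=\begin{pmatrix}\lambda-2&1\\1&2-\lambda\end{pmatrix}.$$
By (1), the objective is $2-x_0-y_0-2x_0y_0$ and the constraint is $x_0+y_0\le1$. The best feasible policy in the class has cost $1/2$. The dual value is $0$, attained only at $\lambda=2$. For $1<\lambda<3$, both coordinated policies are strict local minima of the Lagrangian, so Assumption 8 of [1] fails.

Lemma 3 applies. The multiplier first rises to $3$, and then alternates between a leg from $3$ down to $1$ and a leg from $1$ up to $3$. At a small scale, with high probability, its limit set is therefore $[1,3]$.

The two legs have equal durations and objective costs $2$ and $-2$. Averaged over $\tau$, the run meets the constraint and has cost $0$. In this game the oscillating algorithm does better on average than every feasible policy to which it could converge.

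## VI. Conclusion

This paper showed that exact consensus, a tabular critic and identical costs do not make the multipliers of a distributed primal-dual method converge. With two agents and a fixed number of auxiliary constraints, the remaining multipliers can trace any curve, and their limit sets are exactly the nonempty compact connected sets.

Exact tracing uses a finely tuned cost parameter and a very slow time change, whereas the limit cycles of Theorem 1 persist under symmetric perturbations of the costs. Both results use small costs, or equivalently small constant factors in the actor and dual rates. The least number of auxiliary constraints and the extension to softmax policies remain open.
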